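# Spurious Maxima and the Computational Limits of Scoring Causal Graphs Under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based causal discovery under unmeasured confounding compares mixed graphs by their maximized Gaussian likelihoods. Its consistency theorems assume that these maxima are found, while its implementations rely on local search. We show that local search can fail even with the correct graph and unlimited data: on an ancestral graph with four vertices, residual iterative conditional fitting can reverse the sign of a causal effect. We then determine the largest subgraph-closed class of bow-free graphs that has no spurious maxima, and describe it by one differentiable constraint. In this class, $O(d^2)$ samples of $d$ variables make the likelihood equations uniquely solvable, whatever the true parameters. For ancestral graphs in general, no efficient algorithm has such a parameter-free guarantee unless NP = RP. Given $n$ samples from the correct graph, the smallest log-likelihood error attainable in polynomial time is of order $\kappa^2/n$, up to polynomial factors in $d$. Here $\kappa$ measures the strength of confounding and ranges from about $\sqrt n$ to about $n$.

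## 1 INTRODUCTION

Linear systems with unmeasured common causes are usually represented by acyclic directed mixed graphs (ADMGs). Ancestral ADMGs describe conditional independences (Richardson and Spirtes, 2002). Arid ADMGs also describe Verma constraints (Shpitser et al., 2018). Both classes give smooth, globally identified Gaussian models (Drton et al., 2011), which makes them natural candidates for selection by the Bayesian Information Criterion (BIC).

Bhattacharya et al. (2021) turned this selection problem into a continuous program over ancestral, arid, or bow-free graphs. They proved consistency of the global optimum in the first two cases, and left open when local optimization reaches it. The question arises already for one fixed graph. A directed acyclic graph (DAG) is scored by least squares, but an ADMG is scored by a local method, usually residual iterative conditional fitting (RICF; Drton and Richardson, 2004b; Drton et al., 2009). The greedy searches of Nowzohour et al. (2017) and Tsirlis et al. (2018) depend on the same step. Recent guarantees for other latent variable models also concern global optima (Ng et al., 2024; Khorasani et al., 2026).

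We determine when this step can be trusted. First, we characterize the bow-free graphs all of whose subgraphs have no spurious likelihood maxima when correctly specified. We call them *tame*. Second, we prove that on tame graphs RICF finds the maximum likelihood estimate (MLE) from every starting point, at a sample size that does not depend on the parameters. Third, we give upper and lower bounds, matching up to polynomial factors in the dimension, on how well any efficient algorithm can fit a correct ancestral graph. One consequence is that comparing the BIC of just two ancestral graphs is NP-hard under randomized reductions.

The closest earlier results are more optimistic. Drton and Richardson (2004a) found multiple modes in bivariate seemingly unrelated regressions, but showed that they disappear asymptotically when the model is correct. Zwiernik et al. (2017) showed that the likelihood of a linear covariance model is concave on a region that contains the MLE with high probability. Our uniqueness proof uses a local concavity argument of this kind, and also excludes all stationary points outside the region. Evans (2020) studied the statistical difficulty of separating models that are tangent to each other, and Zhou et al. (2026) studied scoring at points where parameters are not identified. The difficulties found here occur inside a single smooth, identified model. They are also distinct from the hardness of searching over graphs (Chickering, 1996). To our knowledge, neither the characterization nor the computational threshold was previously known.

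Section 2 presents the smallest example and Section 3 fixes notation. Section 4 treats spurious maxima and Section 5 treats computation. Proofs are in the Appendix.

## 2 MOTIVATING EXAMPLE

Suppose an analyst knows that four variables follow the graph
$$A\to B\to D,\qquad B\leftrightarrow C\leftrightarrow D. \tag{1}$$
This is a maximal ancestral graph. It states that $A\perp C$ and $A\perp D\mid B$. For independent standard normal $z_1,\dots,z_4$ and a small $\sigma>0$, let
$$A=z_1,\quad B=A+z_2,\quad C=-z_2+z_3/\sigma,\quad D=2B-z_3/\sigma+\sigma z_4. \tag{2}$$
The effect of $A$ on $B$ is $+1$.

These variables satisfy the nearly exact relation $C+D-B-A=\sigma z_4$, which any good fit must reproduce. Write $a$ and $b$ for the fitted coefficients of $A\to B$ and $B\to D$. The model can express the relation only as a near dependence among its correlated errors:
$$y\,(B-aA)+C+(D-bB)\approx0 .$$
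This forces $ay\approx1$. The good fits therefore lie near a hyperbola, and a local search cannot pass from one branch to the other. The wrong branch can be reached from an ordinary starting point.

**Proposition 1.** *Fix a sufficiently small $\sigma$. Run RICF on graph (1), updating in the order $A,C,B,D$, starting with zero edge parameters and the sample variances. For every sample covariance in a neighborhood of the covariance of (2), every iterate from the first update of $B$ onward has $a<0$.*

Thus, on an open set of true parameters, the estimated effect has the wrong sign with probability tending to one. The feature responsible is that $B$ receives two arrowheads and is joined to its own descendant by a bidirected path. We will show that some such vertex is present whenever a correct bow-free model has a spurious maximum.

## 3 LIKELIHOODS OF LINEAR SEMs

### 3.1 Graphs and Models

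An ADMG $\mathcal G$ has $d$ vertices, directed edges that form no cycle, and bidirected edges. Vertices joined by a bidirected edge are *siblings*. The connected components of the bidirected part are *districts*. The graph is *bow-free* if each pair of vertices has at most one edge, and *ancestral* if no vertex is an ancestor of one of its siblings. Arid graphs lie between these two classes. A *subgraph* is obtained by deleting edges.

The linear structural equation model (SEM) of $\mathcal G$ is $V_i=\sum_j\delta_{ji}V_j+\epsilon_i$ with $\epsilon\sim N(0,\beta)$. Here $\delta_{ji}=0$ unless $V_j\to V_i$. The matrix $\beta$ is positive definite, and for $i\ne j$ we have $\beta_{ij}=0$ unless $V_i\leftrightarrow V_j$. The parameter $\theta=(\delta,\beta)$ gives the covariance
$$\Sigma(\theta)=(I-\delta)^{-T}\beta(I-\delta)^{-1}.$$
These covariances form the model $\mathcal M(\mathcal G)$.

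### 3.2 Deviance and Local Fitting

Let $S$ be the second moment matrix of $n$ samples, assumed positive definite. Put
$$F(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\ln\det(\Sigma^{-1}S)-d,\qquad F(\theta)=F(S,\Sigma(\theta)).$$
This is twice the Kullback–Leibler divergence of $N(0,S)$ from $N(0,\Sigma)$. Up to a constant, $nF$ is minus twice the log-likelihood, and the BIC of a graph with edge set $E$ is $n\inf_\theta F+|E|\ln n$. Unlimited data from a correct model corresponds to $S\in\mathcal M(\mathcal G)$. A *spurious maximum* is a local maximum of the likelihood that is not global.

Write $\epsilon(\delta)=(I-\delta)^TV$. An RICF update at $V_i$ minimizes $F$ over $\delta_{:,i}$ and $\beta_{:,i}$. It regresses $V_i$ on its parents and on the entries of $\beta_{-i,-i}^{-1}\epsilon_{-i}$ that belong to its siblings. For bow-free graphs, every accumulation point of RICF is a stationary point of $F$ (Drton et al., 2009).

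All constants $c_1,c_2,\dots$ and all constants hidden in $O(\cdot)$ are absolute.

## 4 GRAPHS WITHOUT SPURIOUS MAXIMA

Following Richardson et al. (2023), a vertex is *fixable* if it has no proper descendant in its district.

**Definition.** A bow-free ADMG is *tame* if every vertex that receives at least two arrowheads is fixable.

Tame graphs include DAGs, bidirected graphs, seemingly unrelated regressions, and the multivariate regression chain graphs of Cox and Wermuth (1993). Ancestral, arid, and bow-free graphs are all closed under taking subgraphs, as is natural when a sparsity penalty may set any coefficient to zero. Our first theorem settles the question of spurious maxima for every class of bow-free graphs with this closure property.

**Theorem 1.** *For a bow-free ADMG $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ is tame.*
2. *For every subgraph $\mathcal H$ and every $S\in\mathcal M(\mathcal H)$, the likelihood of $\mathcal H$ has exactly one stationary point.*
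3. *For every subgraph $\mathcal H$ and every $S\in\mathcal M(\mathcal H)$, the likelihood of $\mathcal H$ has no spurious maximum.*

*If $\mathcal G$ is not tame, it has a subgraph $\mathcal H$ with the following property. For all $\varepsilon,L>0$, there is an open set of matrices $S$, meeting $\mathcal M(\mathcal H)$, on which the likelihood has a spurious maximum with $F<\varepsilon$. This maximum gives the wrong sign to an edge parameter, and every path from it to a global maximum passes through a point with $F>L$.*

A spurious maximum can therefore fit almost perfectly and still lie behind an arbitrarily high barrier. On tame graphs, in contrast, uniqueness persists in finite samples and under mild misspecification.

**Theorem 2.** *There is $c_1>0$ such that the following holds. Let $\mathcal G$ be tame, and suppose $F(\theta)\le c_1$ for some $\theta$. Then the MLE is the only stationary point of the likelihood. RICF converges to it from every start, and it can be approximated in polynomial time by convex optimization. For samples from any distribution in $\mathcal M(\mathcal G)$, the hypothesis holds with probability $1-O(d^2/n)$.*

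The idea is that the parents of a district of fixable vertices are uncorrelated with the errors of that district. Differentiating toward a well-fitting parameter then confines every stationary point to a small region, on which $F$ is strongly convex.

**Corollary 2.1.** *Let $S$ be any positive definite matrix, and let $n\ge2$ satisfy $d^2\ln n\le c_1n$. Score each tame graph at an arbitrary stationary point of its likelihood. The graphs with the best score are exactly the tame graphs that minimize the BIC.*

Tameness can be imposed in the continuous program of Bhattacharya et al. (2021), which builds on Zheng et al. (2018). In the next statement, $D$ and $B$ are nonnegative adjacency matrices of the directed and bidirected edges, with zero diagonals, and $\circ$ is the entrywise product.

**Proposition 2.** *Let $m_i=\big(\sum_j(D+B)_{ji}\big)^2-\sum_j\big((D+B)_{ji}\big)^2$. The graph is a tame ADMG if and only if*
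$$\operatorname{trace}(e^D)-d+\operatorname{sum}(D\circ B)+\sum_{i,j}m_i\big[(e^D-I)\circ e^B\big]_{ij}=0 .$$

This restriction has a price. Every tame model is the model of a maximal ancestral graph (Lemma 3), so it is defined by conditional independences (Richardson and Spirtes, 2002). Hence every subgraph-closed class of bow-free graphs that expresses any further constraint, such as a Verma constraint, contains correct models with spurious maxima.

## 5 THE COST OF SCORING AN ANCESTRAL GRAPH

We now ask whether a better algorithm could avoid these failures. Measure the error of a fit by
$$\Delta(\theta)=n\big(F(\theta)-\min F\big),$$
the amount by which it overstates the BIC. Measure the strength of confounding by
$$\kappa(\beta)=\max_i\ \beta_{ii}\,(\beta^{-1})_{ii}.$$
This is the largest variance inflation factor among the errors. It does not depend on units, and it equals one for a DAG.

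### 5.1 An Efficient Fit

For positive definite $R$, let $\|M\|_R$ be the Frobenius norm of $R^{-1/2}MR^{-1/2}$. A subscript $S$ on a variance or covariance means that it is computed from $S$. The following procedure is a one-step generalized least squares estimator, in the tradition of Browne (1974).

**Algorithm 1.** *Input:* an ancestral graph $\mathcal G$, the matrix $S$, and $n$.

1. Regress each variable on its parents. Call the residuals $\hat\epsilon$, and set $\hat R=\operatorname{Cov}_S(\hat\epsilon)$.
2. Define the affine functions $U(\delta)=\epsilon(\delta)-\hat\epsilon$ and $J(\delta)=\operatorname{Cov}_S(\hat\epsilon,U)+\operatorname{Cov}_S(U,\hat\epsilon)$.
3. Among all $\delta$ and symmetric $\beta$ with the zero pattern of $\mathcal G$, return a solution of the convex program
$$\min\ g(\theta)=\|\hat R+J(\delta)-\beta\|_{\hat R}\quad\text{s.t.}\quad\sum_i\frac{\operatorname{Var}_S(U_i)}{\hat R_{ii}}\le\frac{5400\,d^3}{n}.$$

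### 5.2 A Matching Lower Bound

**Theorem 3.** *There are positive constants $c_2,c_3,c_4$ such that the following hold.*

*(a) Let the samples come from an ancestral graph $\mathcal G$ with $\kappa(\beta)\le K$, and let $n\ge c_2d^4K$. With probability at least $0.99$, Algorithm 1 returns a valid parameter with*
$$\Delta\le1+O\!\left(d^{10}K^2/n\right).$$

*(b) Let $n$ and $K$ be polynomially bounded, efficiently computable integer functions of $d$ with $c_3d^2\sqrt n\le K\le n$. Suppose a randomized polynomial-time algorithm is given any maximal ancestral graph of degree at most $12$, together with $n$ samples from any distribution in its model with $\kappa(\beta)\le K$. If, with probability at least $2/3$, it returns a parameter with*
$$\Delta\le c_4\,d^{-2}K^2/n,$$
*then NP = RP.*

One edge changes the BIC by $\ln n$. So, up to logarithms and polynomial factors in $d$, about $\kappa^2$ samples are necessary and sufficient for efficiently fitting a correct ancestral graph to the accuracy that model selection requires. The obstacle is computational: the covariance matrix of the exact MLE is accurate with $O(d^2)$ samples for every $\kappa$, by (3) and (4) below.

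The lower bound extends the example of Section 2. There, strong confounding imposed one bilinear equation on the parameters. Here it imposes a system of them that encodes satisfiability, in the spirit of hardness results for low-rank matrix completion (Peeters, 1996). The samples reveal the equations but carry almost no information about their solution.

**Corollary 3.1.** *For maximal ancestral graphs of degree at most $12$:*

*(i) Given a rational $S$, approximating $\min F$ within a factor $2^d$ is NP-hard.*

*(ii) Let $n=d^p$ for a fixed integer $p\ge5$. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm, given $n$ samples from an arbitrary Gaussian distribution, decides with probability $0.9$ whether the graph has a smaller BIC than the complete DAG.*

## 6 CONCLUSION

Smoothness and global identifiability justify the BIC statistically, but they do not make it efficiently computable. On tame graphs, local fitting is reliable from any start. On ancestral graphs, Algorithm 1 is reliable once $n$ exceeds $\kappa^2$ by a polynomial factor in $d$, and this dependence on $\kappa$ cannot be improved unless NP = RP.

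Three questions remain open. Theorem 1 classifies subgraph-closed classes and does not classify individual graphs; a complete ancestral graph, for example, has no spurious maximum even if it is not tame. The powers of $d$ in Theorem 3 do not match. Finally, our positive results concern the score of each graph, and do not show that a local search over tame graphs finds the best one.

# APPENDIX

Appendix A collects basic facts. Appendix B proves the results of Sections 2 and 4. Appendix C proves those of Section 5.

## A PRELIMINARIES

Both $F(S,\Sigma)$ and $\rho=\|\Sigma-S\|_S$ are invariant under invertible linear changes of variables. If $\mu_i$ are the eigenvalues of $S^{-1}\Sigma$, then $F=\sum_i(\mu_i^{-1}+\ln\mu_i-1)$ and $\rho^2=\sum_i(\mu_i-1)^2$. Hence, when either $F$ or $\rho$ is below a small absolute constant,
$$\sqrt{2F}=\rho+O(\rho^2). \tag{3}$$

If $\|R'-R\|_R\le t\le1/2$, then $(1-t)R\preceq R'\preceq(1+t)R$. The norms $\|\cdot\|_R$ and $\|\cdot\|_{R'}$ then agree up to a factor $1+O(t)$, and so do $\kappa(R)$ and $\kappa(R')$.

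For samples from $N(0,\Sigma^*)$, Gaussian fourth moments give
$$\mathbb E\,\|S-\Sigma^*\|_{\Sigma^*}^2=d(d+1)/n. \tag{4}$$

If a variable $A$ is independent of all the others under $\Sigma$, then $F$ is at least twice the mutual information under $S$:
$$F(S,\Sigma)\ \ge\ b_A(S):=\ln\frac{\operatorname{Var}_S(A)}{\operatorname{Var}_S(A\mid V\setminus A)}. \tag{5}$$

**Lemma 1.** *Suppose each free entry of $\delta$ equals a coefficient of a fixed linear regression computed from $\Sigma(\theta)$. Then the sublevel sets of $F(\theta)$ are compact. This applies to every ancestral graph.*

*Proof.* The set $\{\Sigma:F(S,\Sigma)\le L\}$ is a compact subset of the positive definite cone. The regression formulas for $\delta$, and $\beta=(I-\delta)^T\Sigma(I-\delta)$, are continuous on that cone. So every sequence in a sublevel set has a convergent subsequence. Its limit has the required zeros and a positive definite $\beta$.

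In an ancestral graph, the parents of $V_i$ are linear in the errors of proper ancestors of $V_i$. These errors are uncorrelated with $\epsilon_i$. Thus $\delta_{:,i}$ is given by the regression of $V_i$ on its parents. ∎

**Lemma 2.** *Consecutive RICF iterates are joined by a path of valid parameters along which $F$ does not increase.*

*Proof.* In the update at $V_i$, use as coordinates the regression coefficients $x$ and the conditional variance $v>0$ of $\epsilon_i$ given the other errors. Up to a constant, $F=\ln v+q(x)/v$, where $q$ is the mean squared residual, a convex quadratic. Move $x$ linearly to the minimizer of $q$, and then move $v$ to $\min q$. ∎

## B PROOFS FOR SECTIONS 2 AND 4

### B.1 Tame Graphs

Suppose $V_i$ has no parents and exactly one sibling $V_j$, in a bow-free graph. The *switch* at $V_i$ replaces $V_i\leftrightarrow V_j$ by $V_i\to V_j$. Set $\delta'_{ij}=\beta_{ij}/\beta_{ii}$ and $\beta'_{jj}=\beta_{jj}-\beta_{ij}^2/\beta_{ii}$, and keep the remaining parameters. Since $V_i=\epsilon_i$ is correlated with no other error except $\epsilon_j$, this is a diffeomorphism between the two parameter spaces that preserves $\Sigma$.

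**Lemma 3.** *Switches transform every tame graph into a graph whose vertices are all fixable. Such a graph is maximal ancestral.*

*Proof.* A non-fixable vertex $V_i$ has a sibling, so by tameness it has exactly one sibling and no parents. The switch makes $V_i$ fixable. It changes no arrowhead count, enlarges no district, and gives no other vertex a new descendant. The graph therefore stays tame and has fewer non-fixable vertices. Repeat.

The final graph is clearly ancestral. Maximality fails only if two nonadjacent vertices are joined by an inducing path, that is, a path whose interior vertices are colliders and ancestors of an endpoint (Richardson and Spirtes, 2002). The interior of such a path lies in one district, and each endpoint is in that district or is a parent of it. An interior vertex would then have a proper descendant in its district, which is impossible. ∎

**Proof of Theorem 2.** By Lemma 3, we may assume that every vertex is fixable when analyzing $F$. By Lemma 1, $F$ attains its minimum. By (3), there is $\theta^*$ with $\|\Sigma(\theta^*)-S\|_S\le\eta$, where $\eta$ is as small an absolute constant as we wish.

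*Reduction to one district.* Since $\det(I-\delta)=1$, up to a constant $F$ is the sum over districts $T$ of
$$\ln\det\beta_{TT}+\operatorname{tr}\big(\beta_{TT}^{-1}\operatorname{Cov}_S(\epsilon_T)\big).$$
These terms have disjoint parameters, so we treat one of them. Let $P$ be the set of parents of $T$. By fixability, $P$ contains no vertex of $T$ and no descendant of one. Hence $V_P$ is uncorrelated with $\epsilon_T$ in the model.

Put $R_0=\operatorname{Cov}_S(V_T\mid V_P)$ and $Z=S_{PP}^{-1/2}V_P$. Let $e$ be $R_0^{-1/2}$ times the residual of $V_T$ on $V_P$ under $S$. Then $(e,Z)$ has identity covariance under $S$. Write
$$R_0^{-1/2}\epsilon_T=e+\Gamma Z,\qquad\Omega=R_0^{-1/2}\beta_{TT}R_0^{-1/2}.$$
This is an affine change of parameters. The matrix $\Gamma$ ranges over an affine space, and $\Omega$ ranges over the positive definite part of a linear space. Up to a constant, the term for $T$ is
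$$f(\Gamma,\Omega)=\ln\det\Omega+\operatorname{tr}\big(\Omega^{-1}(I+\Gamma\Gamma^T)\big).$$

Under $\Sigma(\theta^*)$, the covariance of $(e,Z)$ is within $\eta$ of the identity in Frobenius norm. Under the same distribution, $e+\Gamma^*Z$ is uncorrelated with $Z$. So $-\Gamma^*$ is the regression matrix of $e$ on $Z$, and $\Omega^*$ is the residual covariance. Therefore $\|\Gamma^*\|_F\le2\eta$ and $\|\Omega^*-I\|_F\le2\eta$.

*Locating all stationary points.* Let $(\Gamma,\Omega)$ be stationary. Put $\Pi=\Omega^{-1}$, and let $k$ be the operator norm of $\Pi$. The derivative in the direction $\Gamma-\Gamma^*$ gives $\operatorname{tr}(\Pi\Gamma(\Gamma-\Gamma^*)^T)=0$. By Cauchy–Schwarz,
$$\|\Gamma\Gamma^T\|_\Omega\le\operatorname{tr}(\Pi\Gamma\Gamma^T)\le\operatorname{tr}(\Pi\Gamma^*\Gamma^{*T})\le4\eta^2k. \tag{6}$$
The derivative in the direction $\Omega-\Omega^*$ says that $I+\Gamma\Gamma^T-\Omega$ is orthogonal to $\Omega-\Omega^*$ in the inner product of $\|\cdot\|_\Omega$. Hence
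$$\|I+\Gamma\Gamma^T-\Omega\|_\Omega\le\|I+\Gamma\Gamma^T-\Omega^*\|_\Omega\le(2\eta+4\eta^2)k.$$
For $\eta\le1/12$, these bounds give
$$k-1\le\|\Pi-I\|_F=\|I-\Omega\|_\Omega\le(2\eta+8\eta^2)k\le3\eta k.$$
So $k\le2$ and $\|\Pi-I\|_F\le6\eta$. It follows that $\|\Omega-I\|_F\le12\eta$ and, by (6), that $\|\Gamma\|_F\le4\eta$.

*Uniqueness.* The last two inequalities define a convex set. On it, the second derivative of $f$ in a direction $(M,H)$ is
$$-\operatorname{tr}(\Pi H\Pi H)+2\operatorname{tr}\big(\Pi H\Pi H\Pi(I+\Gamma\Gamma^T)\big)-4\operatorname{tr}(\Pi H\Pi\Gamma M^T)+2\operatorname{tr}(\Pi MM^T).$$
This equals $(1+O(\eta))(\|H\|_F^2+2\|M\|_F^2)$. For small $\eta$, the function $f$ is thus strongly convex on a convex set containing every stationary point. The minimizer is the only one.

This set is computable from $S$, and the Hessian bounds are absolute, so projected gradient descent converges at an absolute linear rate. RICF stays in a compact sublevel set and accumulates only at stationary points, so it converges. The probability bound follows from (3), (4) and Markov's inequality. ∎

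**Proof of Corollary 2.1.** The complete DAG is tame and has BIC $\binom d2\ln n$. A BIC-optimal tame graph therefore has $\min F\le d^2\ln n/n\le c_1$, and Theorem 2 shows that its score is exact. The score of every other graph is at least its BIC. ∎

**Proof of Proposition 2.** All three parts of the expression are nonnegative. The parts $\operatorname{trace}(e^D)-d$ and $\operatorname{sum}(D\circ B)$ vanish exactly for bow-free ADMGs. For these, $m_i>0$ exactly when $V_i$ receives at least two arrowheads. Row $i$ of $(e^D-I)\circ e^B$ is nonzero exactly when $V_i$ has a proper descendant in its district. ∎

### B.2 Graphs That Are Not Tame

A *trap* has distinct vertices $A,W_0,\dots,W_r,T_1,\dots,T_s$, where $r\ge1$, $s\ge0$ and $r+s\ge2$. Its edges are
$$W_0\leftrightarrow W_1\leftrightarrow\cdots\leftrightarrow W_r,\qquad W_0\to T_1\to\cdots\to T_s\to W_r,$$
and one of $A\to W_0$ and $A\leftrightarrow W_0$. Graph (1) is the case $(r,s)=(2,0)$. The case $(1,1)$ is the Verma graph used in the experiments of Bhattacharya et al. (2021).

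**Lemma 4.** *A bow-free graph that is not tame contains a trap.*

*Proof.* Let $W_0$ be a non-fixable vertex with at least two arrowheads. Take a shortest directed path from $W_0$ to another vertex of its district. The interior of this path is outside the district. Join its two ends by a shortest bidirected path $W_0,\dots,W_r$. Bow-freeness gives $r+s\ge2$, and gives an arrowhead at $W_0$ from some $A\ne W_1$.

If $A$ is a sibling of $W_0$, the choice of paths shows that it lies on neither. If $A$ is a parent, acyclicity shows that it is not on the directed path. So we have a trap unless $A=W_j$ with $2\le j<r$. In that case the path $W_j\leftrightarrow\cdots\leftrightarrow W_0$ and the edges $W_j\to W_0$ and $W_{j+1}\leftrightarrow W_j$ form a trap. ∎

**Proof of Theorem 1.** Subgraphs of tame graphs are tame, so Theorem 2 shows that 1 implies 2. Statement 2 implies 3, because the true parameter is stationary. It remains to prove the final assertion, which also shows that 3 implies 1.

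Let $\mathcal H$ consist of a trap and isolated vertices. We take the isolated variables to be independent standard normal and omit them below. After a switch, which preserves the sign of the edge parameter, we may assume that $A\to W_0$. Call its coefficient $a$.

Lemma 1 applies to $\mathcal H$. For $r\ge2$ the trap is ancestral. For $r=1$, the coefficient of $T_s\to W_1$ is the coefficient of $T_s$ in the regression of $W_1$ on $(A,W_0,T_s)$, and the others come from regressions on parents.

*Two similar distributions with opposite signs.* Take independent standard normal variables $A,z_1,\dots,z_r,e_0,\dots,e_s$. For $\tau\in\mathbb R$ and $\sigma>0$, put $M_1=\tau z_1$ and $M_i=z_i$ for $i\ge2$. With $T_0=W_0$, define
$$\begin{aligned}
W_0&=\tau A+z_1, & T_j&=T_{j-1}+\sigma e_j\quad(1\le j\le s),\\
W_i&=M_{i+1}-M_i\quad(1\le i<r), & W_r&=\tau T_s-M_r+\sigma e_0 .
\end{aligned}$$
The errors of $W_0,\dots,W_r$ have a positive definite tridiagonal covariance. So the resulting covariance $\Sigma_\tau$ lies in $\mathcal M(\mathcal H)$, with $a=\tau$. Summing the equations gives
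$$W_1+\dots+W_r-\tau^2A=\sigma\Big(e_0+\tau\sum_{j\ge1}e_j\Big). \tag{7}$$

Now use the coordinates
$$A,\qquad W_0,\dots,W_{r-1},\qquad\frac{T_j-T_{j-1}}\sigma\ \ (1\le j\le s),\qquad\frac{W_1+\dots+W_r-\tau^2A}\sigma .$$
This invertible change of variables is the same for $\tau$ and $-\tau$. In these coordinates, $\Sigma_\tau$ and $\Sigma_{-\tau}$ do not depend on $\sigma$, and they have a common positive definite limit as $\tau\to0$. We can therefore fix $\tau>0$ such that $F(\Sigma_\tau,\Sigma_{-\tau})<\varepsilon$ for every $\sigma$.

*The barrier.* By (7),
$$b_A(\Sigma_\tau)\ge\ln\frac{\tau^4}{\sigma^2(1+s\tau^2)}.$$
Fix $\sigma$ so that this exceeds $\max(L,\varepsilon)$. For all $S$ near $\Sigma_\tau$, we then have $\operatorname{Cov}_S(A,W_0)>0$ and
$$F(S,\Sigma_{-\tau})<\varepsilon,\qquad b_A(S)>\max(L,\varepsilon),\qquad F(S,\Sigma_\tau)<\ln\frac{\operatorname{Var}_S(W_0)}{\operatorname{Var}_S(W_0\mid A)}. \tag{8}$$

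When $a=0$, the variable $A$ is independent of the others, so (5) gives $F>\max(L,\varepsilon)$. By Lemma 1, $F$ attains its minimum over $\{a\le0\}$. By (8) that minimum is below $\varepsilon$. It therefore has $a<0$ and is a local minimum of $F$.

For any parameter with $a\le0$, keep only the contribution of $W_0$ given $A$ in the chain rule for divergence. Minimizing that contribution over the error variance gives
$$F\ge\ln\frac{\operatorname{Var}_S(W_0-aA)}{\operatorname{Var}_S(W_0\mid A)}\ge\ln\frac{\operatorname{Var}_S(W_0)}{\operatorname{Var}_S(W_0\mid A)}.$$
By (8), every global minimum of $F$ has $a>0$. Our local optimum is thus spurious, and every path from it to a global one crosses $a=0$. ∎

**Proof of Proposition 1.** First let $S$ be the covariance of (2), and let $\sigma\to0$. We have $\det S=1$ and $b_A(S)\ge\ln\sigma^{-2}$. The update at $A$ changes nothing.

The update at $C$ regresses $C$ on $B$ and $D$. Call the coefficients $x_B$ and $x_D$. Equivalently, it regresses $C+D=A+B+\sigma z_4$ on $(B,\sigma D)$. These regressors have covariance $\operatorname{diag}(2,1)+O(\sigma)$, and their covariances with the response are $3$ and $O(\sigma)$. Hence $x_B\to3/2$, the residual variance tends to $1/2$, and $x_D=-1+O(\sigma^2)$. In particular,
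$$Y:=C-x_DD=A+B+O(\sigma)$$
in root mean square. In the fitted model, $\epsilon_C$ given $\epsilon_D$ has mean $x_D\epsilon_D$ and a variance that tends to $2(3/2)^2+1/2=5$.

The update at $B$ regresses $B$ on $A$ and $Y$. Since $B=Y-A+O(\sigma)$, it gives $a\to-1$ and a residual variance $O(\sigma^2)$.

Now factor the fitted density of the errors in the order $A,D,C,B$. The corresponding contributions to $F+4$ are at most $O(1)$, $\ln\sigma^{-2}+O(1)$, $O(1)$ and $\ln\sigma^2+O(1)$. So $F=O(1)$.

For small $\sigma$, this iterate satisfies $a<0$ and $F<b_A(S)$. Both inequalities persist for nearby $S$, since the updates are continuous in $S$. By (5) and Lemma 2, all later iterates have $a<0$. ∎

## C PROOFS FOR SECTION 5

### C.1 Proof of Theorem 3(a)

Let $\theta^*$ be the true parameter and $\theta^\circ$ an MLE, which exists by Lemma 1. Write $|Y|$ for the standard deviation of $Y$ under $S$, and put $R(\delta)=\operatorname{Cov}_S(\epsilon(\delta))$. By invariance,
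$$\rho(\theta):=\|\Sigma(\theta)-S\|_S=\|\beta-R(\delta)\|_{R(\delta)}.$$
Set $\eta=30d/\sqrt n$ and $\zeta=18d^2K\eta^2$. Then $\eta^2\le\zeta$, and $\zeta$ is below any desired absolute constant if $c_2$ is large. By (4) and Markov's inequality, $\rho(\theta^*)\le\eta$ with probability at least $0.99$. Assume this event. By (3), $\rho(\theta^\circ)\le2\eta$.

*Step 1: the MLE is feasible.* Let $\theta$ be a valid parameter with $\rho=\rho(\theta)\le1/2$. The variable $U_i=\epsilon_i-\hat\epsilon_i$ is linear in the parents of $V_i$. It is therefore uncorrelated with $\epsilon_i$ under $\Sigma(\theta)$, and with $\hat\epsilon_i$ under $S$. Thus
$$|U_i|^2=\operatorname{Cov}_S(\epsilon_i,U_i)\le\rho\,|\epsilon_i|\,|U_i|,\qquad|\epsilon_i|^2=\hat R_{ii}+|U_i|^2. \tag{9}$$
This gives $|U_i|^2\le\frac43\rho^2\hat R_{ii}$. For $\theta^\circ$, the sum constrained in Algorithm 1 is at most $6d\eta^2=5400d^3/n$.

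*Step 2: the linearization is accurate.* Let $Y$ and $U$ be random vectors with $\operatorname{Cov}_S(Y)=R$, and put $w^2=\operatorname{tr}(R^{-1}\operatorname{Cov}_S(U))$. The triangle and Cauchy–Schwarz inequalities give
$$w^2\le\Big(\sum_i|U_i|\sqrt{(R^{-1})_{ii}}\Big)^2\le d\,\kappa(R)\sum_i\frac{|U_i|^2}{R_{ii}}. \tag{10}$$
Also, using Bessel's inequality for the second bound,
$$\|\operatorname{Cov}_S(U)\|_R\le w^2,\qquad\|\operatorname{Cov}_S(Y,U)+\operatorname{Cov}_S(U,Y)\|_R\le2w. \tag{11}$$

Apply these first to $Y=\epsilon(\delta^*)$ and $U=U(\delta^*)$. Here $\kappa(R)\le2K$, so (9) and (10) give $w^2\le2d^2K\eta^2$. Since $\hat\epsilon=Y-U$, (11) shows that $\hat R$ is close to $R(\delta^*)$. Hence $\kappa(\hat R)\le3K$.

Apply them next to $Y=\hat\epsilon$ and any feasible $\delta$. Now $w^2\le\zeta$, and so
$$\|R(\delta)-\hat R-J(\delta)\|_{\hat R}\le\zeta,\qquad\|R(\delta)-\hat R\|_{\hat R}\le3\sqrt\zeta .$$
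Consequently every feasible $\theta$, whether or not $\beta$ is positive definite, satisfies
$$\rho(\theta)=\big(g(\theta)+O(\zeta)\big)\big(1+O(\sqrt\zeta)\big). \tag{12}$$

*Step 3: comparison.* Let $\tilde\theta$ solve the convex program to additive accuracy $\eta^2$, which takes polynomial time. Since $\rho(\theta^\circ)\le2\sqrt\zeta$, two uses of (12) give
$$\rho(\tilde\theta)\le\rho(\theta^\circ)+O(\zeta)<1.$$
So $\tilde\beta$ is positive definite. By (3), $\sqrt{2F(\tilde\theta)}\le\sqrt{2F(\theta^\circ)}+O(\zeta)$. Therefore
$$\Delta(\tilde\theta)=O(n\eta\zeta+n\zeta^2)=O\Big(\frac{d^5K}{\sqrt n}+\frac{d^8K^2}n\Big)\le1+O\Big(\frac{d^{10}K^2}n\Big).\qquad∎$$

### C.2 Encoding Satisfiability

We use formulas with the following properties. Each clause has at most three variables. Each variable occurs in three clauses, and at most twice with either sign. Two clauses share at most one variable.

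Satisfiability remains NP-hard for these formulas, by the construction of Tovey (1984). Start from a 3-SAT formula with distinct variables in each clause, and write every clause three times. Give each occurrence of a variable its own copy. Then force the copies of each variable to agree by a cycle of implications.

*The graph.* For each Boolean variable $u$, create a vertex $Z_u$. For each clause create two indices, called *twins*. For each index $i$, create vertices $X_i$ and $Y_i$. Let $N\le d$ be the number of indices. The edges are:

- $X_i\leftrightarrow Y_i$ for every $i$;
- $Z_u\to Y_i$ and $Z_u\leftrightarrow X_i$ whenever $u$ occurs in the clause of $i$;
- $X_i\leftrightarrow X_j$ whenever $i$ and $j$ belong to different clauses that contain the same literal.

The graph is ancestral and has degree at most $12$. It is also maximal. Indeed, an inducing path with nonempty interior needs an endpoint with a proper ancestor, and hence an endpoint $Y_i$. The neighbor of $Y_i$ on the path must then be some $Z_u$, which is not a collider.

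Put $H_i=X_i-Y_i$. In any distribution in the model, the residual of $Y_i$ on $Z$ is its error term. For $j\ne i$, that error is uncorrelated with $X_j$ and $Y_j$. So whenever $X_i$ and $X_j$ are distinct and nonadjacent,
$$\operatorname{Cov}(H_i,H_j\mid Z)=\operatorname{Cov}(X_i,X_j\mid Z)=-\sum_u\frac{\beta_{Z_uX_i}\,\beta_{Z_uX_j}}{\beta_{Z_uZ_u}}. \tag{13}$$

*Two distributions.* Fix $0<\tau^2\le\sigma^2/2\le1/2$ and put $\gamma=\tau^2/\sigma^2$. Let $\Theta$ have diagonal entries $\sigma^2$, entries $-\tau^2$ at pairs of twins, and zeros elsewhere. Its eigenvalues lie in $[\sigma^2/2,\,3\sigma^2/2]$. Take independent vectors $Z\sim N(0,I)$, $e\sim N(0,I)$ and $H\sim N(0,\Theta)$.

The distribution $P_0$ sets $Y=e$ and $X=Y+H$. It can be sampled without solving the formula.

If the formula is satisfiable, fix a satisfying assignment and choose one true literal in each clause. Let $u(i)$ be the variable chosen in the clause of $i$. The distribution $P_1$ sets $Y_i=\tau Z_{u(i)}+e_i$ and $X=Y+H$.

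Write $\Sigma_0$ and $\Sigma_1$ for the two covariances. In the coordinates $(Z,Y,H)$, the distributions differ only in the conditional mean of $Y$. So the Kullback–Leibler divergence between them, in either direction, is $N\tau^2/2$.

**Lemma 5.** *$P_1$ belongs to the model, with $\kappa\le7/\sigma^2$.*

*Proof.* The errors are $(Z,e,X)$. The only required zeros that are not immediate are those between nonadjacent $X_i$ and $X_j$, for which
$$\operatorname{Cov}(X_i,X_j)=\tau^2\,\mathbf 1\{u(i)=u(j)\}+\Theta_{ij}.$$
This vanishes for twins. Two different clauses that choose the same variable contain the same true literal, so their vertices are adjacent. It therefore vanishes for the other nonadjacent pairs too.

The precision matrix of the errors has quadratic form $\|Z\|^2+\|e\|^2+H^T\Theta^{-1}H$, where $H_i=X_i-e_i-\tau Z_{u(i)}$. Its diagonal entries at $X_i$, $e_i$ and $Z_u$ are at most $2/\sigma^2$, $1+2/\sigma^2$ and $1+12\gamma$. The corresponding variances are at most $5/2$, $1$ and $1$. ∎

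**Lemma 6.** *There is $c_5>0$ with the following property. Let $\Sigma'$ be $\Sigma_0$ or $\Sigma_1$. If $F(S,\Sigma')$ and $F(S,\Sigma(\theta))$ are both at most $c_5\gamma^2$, then a satisfying assignment can be computed from $\theta$ in polynomial time.*

*Proof.* For small $c_5$, (3) gives
$$(1-\gamma/10)\,\Sigma'\preceq\Sigma(\theta)\preceq(1+\gamma/10)\,\Sigma'.$$
Conditional variances are minima of variances, so the same bounds hold for the covariance of $H$ given $Z$. Under $\Sigma'$ this covariance is $\Theta$. Under $\Sigma(\theta)$, each of its entries is therefore within $(\gamma/10)(3\sigma^2/2)=0.15\,\tau^2$ of the corresponding entry of $\Theta$.

Put $q_i(u)=\beta_{Z_uX_i}/(\tau\sqrt{\beta_{Z_uZ_u}})$, which is zero unless $u$ occurs in the clause of $i$. By (13), twins $i,i'$ satisfy $\sum_uq_i(u)q_{i'}(u)\ge0.85$. So each clause has a variable $u$ with $q_i(u)q_{i'}(u)>1/4$. Select the corresponding literal.

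Suppose two clauses, with twins $i,i'$ and $j,j'$, select opposite literals of $u$. They share no other variable, so their $X$-vertices are nonadjacent. By (13), both $|q_i(u)q_j(u)|$ and $|q_{i'}(u)q_{j'}(u)|$ are at most $0.15$. The product $q_i(u)q_{i'}(u)q_j(u)q_{j'}(u)$ is then at most $0.15^2$ and greater than $1/16$, a contradiction. The selected literals are thus consistent, and they satisfy every clause. ∎

### C.3 Proofs of Theorem 3(b) and Corollary 3.1

Samples are supplied with a sufficiently large polynomial number of bits. Rounding does not increase total variation distance, and its effect on $F$ is negligible because the sampled distributions below have polynomially bounded condition numbers.

**Proof of Theorem 3(b).** Choose $\sigma^2=7/K$ and $\tau^2=1/(100nd)$, so that $\gamma=K/(700nd)\le1/2$. Given a formula, draw $n$ samples from $P_0$ and run the algorithm on the graph above. Decode its output as in Lemma 6, and accept if the assignment satisfies the formula. An unsatisfiable formula is never accepted.

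Suppose the formula is satisfiable. By Pinsker's inequality, the laws of $n$ samples from $P_0$ and from $P_1$ are within $\sqrt{nN\tau^2/4}\le0.05$ in total variation. Under $P_1$, Lemma 5 shows that the algorithm's guarantee applies. Moreover, (3) and (4) give $F(S,\Sigma_1)=O(d^2/n)$ with probability at least $0.99$. When both events occur,
$$F(S,\Sigma(\theta))\le O(d^2/n)+\frac{c_4K^2}{d^2n^2}=O(c_3^{-2}+c_4)\,\gamma^2 .$$
For large $c_3$ and small $c_4$, Lemma 6 applies. The procedure therefore accepts with probability at least $2/3-0.01-0.05>1/2$. Hence NP = RP. ∎

**Proof of Corollary 3.1.** We may assume that $d$ is large.

(i) Take $S=\Sigma_0$ with $\sigma^2=4^{-d}$ and $\gamma=1/2$. If the formula is satisfiable, then $\min F\le F(\Sigma_0,\Sigma_1)\le d\,4^{-d}$. Otherwise Lemma 6 gives $\min F>c_5/4$.

(ii) Use the preceding proof with $K=n$, so that $\gamma=1/(700d)$. The graph has between $\binom d2-6d$ and $\binom d2$ missing edges. It beats the complete DAG exactly when $n\min F$ is less than this number times $\ln n$.

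For a satisfiable formula, $n\min F=O(d^2)$ with probability at least $0.99$ under $P_1$, and hence at least $0.94$ under $P_0$. The graph then wins.

For an unsatisfiable formula, $F(S,\Sigma_0)\le c_5\gamma^2$ with probability at least $0.99$ under $P_0$. Lemma 6 then gives $n\min F>c_5n\gamma^2>d^2\ln n$, and the complete DAG wins. The assumed algorithm would thus decide satisfiability with bounded error. ∎
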